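# The Round Complexity of Seeking the Least-Norm Equilibrium of Monotone Generalized Noncooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is needed to reach the least-norm variational equilibrium of a monotone game with shared affine constraints. Let $\epsilon$ be the tolerance on the equilibrium gap and the constraint violation, and let $\eta\ge\epsilon$ be the tolerance on the excess of the squared norm. On every connected graph with at least four nodes and diameter $\Delta$, the complexity of first-order algorithms is $\Theta(\Delta/(\epsilon\sqrt\eta))$ rounds. An accelerated regularized penalty method attains it. For locally coupled games on bounded-degree networks with up to $\bar N\ge\epsilon^{-3}$ players, the complexity over all algorithms, with unlimited computation and message size, is $\Theta(\epsilon^{-1}\min\{\eta^{-1/2},\log\bar N\})$. The optimal size-independent rate after $k$ rounds is therefore $k^{-2/3}$. If either the selection or the shared constraints are dropped, the rate $1/k$ is attainable up to a logarithm.

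## I. Introduction

Agents that compete for shared resources are commonly modelled by a generalized noncooperative game. Many algorithms compute equilibria through exchanges between neighbors, e.g., [3], [4]. A strongly monotone game has a single variational equilibrium. A merely monotone game may have a continuum of them, and one then wants to control which is reached. The usual choice is the equilibrium of least norm.

Sun and Hu [1] proved that a distributed regularized penalty method converges to this equilibrium under shared affine constraints. They also bounded the excess of the norm along the trajectory. However, their dynamics can be sped up by time-varying gains, so that bound does not count communication. Convergence to a selected equilibrium is also proved in [5]–[8], and the recent work [8] leaves rates open.

Finding *some* equilibrium to accuracy $\epsilon$ takes about $1/\epsilon$ first-order steps [9], [10]. If one can project onto the whole feasible set, a strongly convex criterion can be optimized over the equilibria at almost no extra cost [11]. Players with shared constraints cannot perform this projection. Dualization removes it, but the squared norm of the actions is not strongly convex in the primal-dual pair. General results on hierarchical variational inequalities then give $O(\epsilon^{-2})$ steps [11]; see also [12].

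In this work, we show that the true exponent is $3/2$. The contributions are as follows.

(a) A regularized penalty method with a weighted anchoring step needs $O(1/(\epsilon\sqrt\eta))$ iterations (Theorem 1). The bound holds at the last iterate and has no logarithmic factor. The inner solver is taken from [14], [15].

(b) No first-order algorithm does better, whether centralized or distributed, even with randomization (Theorem 2). Least-norm selection and shared constraints are thus each cheap alone, but polynomially more expensive together. The proof uses two familiar devices: splitting a chain between distant nodes [16], and hiding random directions behind a flat function [17].

(c) For locally coupled games, we remove all restrictions on the algorithm and find the exact dependence on the network size (Theorem 3). The lower bound rests on the difficulty of agreeing locally on a sign in an expanding network, a phenomenon studied for coordination games in [21]. The upper bound uses ball growing [19]; related decompositions were applied to linear programs in [20].

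The lower bounds are the main results. To our knowledge, none beyond the single-level bound of order $1/\epsilon$ was known for this problem.

Section II collects preliminaries, and Section III defines the problem and the two models. Section IV proves the theorems. Section V gives an example with linear costs.

## II. Notations and Preliminaries

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$. The all-one vector is $\mathbf 1$, and $[\cdot]_+$ is the componentwise positive part. For a closed convex set $Z$, $\mathcal P_Z$ is the projection and $\mathcal N_Z$ is the normal cone. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### B. Preliminaries

The problem VI$(Z,G)$ asks for $z^*\in Z$ with $0\in G(z^*)+\mathcal N_Z(z^*)$. We use three standard facts.

**(F1)** If $Z$ is nonempty, compact and convex, and $G$ is continuous and monotone, the solution set is nonempty, compact and convex [2]. If $G$ is $\delta$-strongly monotone, the solution is unique, and $e\in G(z)+\mathcal N_Z(z)$ implies $\|z-z^*\|\le\|e\|/\delta$.

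**(F2)** Let $W_1,W_2,\dots$ be independent uniformly random orthogonal matrices. Reveal products $W_jw$ or $W_j^Tw$ one at a time, with adaptive choices of $j$ and $w$. The answers determine each $W_j$ on a subspace $E_j$. Given the answers, the restrictions $W_j:E_j^\perp\to(W_jE_j)^\perp$ are independent uniformly random isometries. This follows by induction from the invariance of Haar measure.

**(F3)** There is $h_0\in(0,1]$ such that, for every even $n_0\ge4$, some 3-regular graph on $n_0$ vertices has at least $h_0\min\{|Y|,n_0-|Y|\}$ edges leaving every vertex set $Y$ [22].

The next lemma is a variant of the anchored extragradient method of [14], [15]. We include its short proof.

**Lemma 1.** Let $G$ be monotone and $\ell$-Lipschitz on $Z$, and let $z^*$ solve VI$(Z,G)$. Starting from $z_0\in Z$ and $e_0=0$, set

$$
\begin{aligned}
a_k&=\frac{z_0+kz_k}{k+1},\qquad
\tilde z_k=\mathcal P_Z\Big[a_k-\frac{ke_k}{(k+1)\ell}\Big],\\
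z_{k+1}&=\mathcal P_Z[a_k-G(\tilde z_k)/\ell],\\
e_{k+1}&=\ell(a_k-z_{k+1})-G(\tilde z_k)+G(z_{k+1}).
\end{aligned}\tag{1}
$$

Then, for $k\ge1$, $e_k\in G(z_k)+\mathcal N_Z(z_k)$ and $\|e_k\|\le2\ell\|z_0-z^*\|/k$.

*Proof.* The inclusion follows from the projection that defines $z_k$. Put $p_k=ke_k$, $d_k=z_k-z_0$ and $h=(k+1)\ell(a_k-z_{k+1})$. Lipschitz continuity and nonexpansiveness of $\mathcal P_Z$ give $\|p_{k+1}-h\|\le\|p_k-h\|$, that is,

$$\|p_{k+1}\|^2-\|p_k\|^2\le2h^T(p_{k+1}-p_k).$$

We have $(k+1)d_{k+1}=kd_k-h/\ell$. The monotonicity inequality $(kp_{k+1}-(k+1)p_k)^T(d_{k+1}-d_k)\ge0$, which is trivial for $k=0$, therefore becomes

$$p_{k+1}^T(d_{k+1}+h/\ell)\le p_k^T(d_k+h/\ell).$$

Hence $\|p_k\|^2/(2\ell)+p_k^Td_k$ is nonincreasing, and it vanishes at $k=0$. Since $p_k^T(z_k-z^*)\ge0$, we obtain $\|p_k\|^2/(2\ell)\le p_k^T(z_0-z^*)$. ∎

## III. Problem Formulation

There are $N$ players. Player $i$ solves

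$$\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{subject to}\quad g(x)=Ax-b\le0,\tag{2}$$

where $x_i\in\mathbb R^{m_i}$, $b\in\mathbb R^n$ and $A=[A_1,\dots,A_N]$. Write $F=[\nabla_{x_i}f_i]_i$, $\Omega=\prod_i\Omega_i$ and $Q=\{x\in\Omega:g(x)\le0\}$. The first three assumptions are those of [1].

**Assumption 1.** Each $f_i$ is $C^2$ and convex in $x_i$, and $F$ is monotone.

**Assumption 2.** Each $\Omega_i$ is compact and convex, and $g(x)<0$ for some $x\in\Omega$.

**Assumption 3.** The players are the nodes of a connected undirected graph, whose diameter is denoted by $\Delta$.

The variational equilibria are the solutions of VI$(Q,F)$. Let $x^*$ be the one of least norm. A *multiplier* of $x\in Q$ is a vector $\lambda\ge0$ with

$$-F(x)-A^T\lambda\in\mathcal N_\Omega(x),\qquad\lambda^Tg(x)=0.\tag{3}$$

A point of $Q$ is a variational equilibrium exactly when it has a multiplier. The last assumption names the scales of the problem.

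**Assumption 4.** Constants $L,L_A,D$ are known such that $F$ is $L$-Lipschitz on $\Omega$, $\|A\|\le L_A$, and $\|x\|\le D$ on $\Omega$. The point $x^*$ has a multiplier $\lambda^*$ in a known set $\Lambda$. This set is either $\Lambda_2=\{\nu\ge0:\|\nu\|\le D\}$, or $\Lambda_\infty=[0,1]^n$ with $n\le D^2$.

Define

$$\operatorname{gap}(x)=\max_{z\in Q}F(x)^T(x-z),\qquad
\operatorname{vio}(x)=\max_{\nu\in\Lambda}\nu^Tg(x).$$

By convexity, the gap bounds the total gain $\sum_i[f_i(x)-f_i(z_i,x_{-i})]$ for every $z\in Q$. The violation equals $D\|[g(x)]_+\|$ for $\Lambda_2$ and $\|[g(x)]_+\|_1$ for $\Lambda_\infty$.

We call $x\in\Omega$ an **$(\epsilon,\eta)$-solution** if

$$\operatorname{gap}(x)\le\epsilon D^2,\qquad
\operatorname{vio}(x)\le\epsilon D^2,\qquad
\|x\|^2\le\|x^*\|^2+\eta D^2.\tag{4}$$

The last condition is one-sided, as in [1], [11], [13]. By compactness and the uniqueness of $x^*$, such points converge to $x^*$ as $\epsilon,\eta\to0$. Remark 3 shows that the distance to $x^*$ admits no uniform rate.

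Algorithms work in synchronous rounds. In each round, every player computes and then sends arbitrary messages to its neighbors. Shared randomness is allowed, and the graph is known. At the end, player $i$ outputs $x_i\in\Omega_i$. An algorithm *solves* a class of games if (4) holds with probability at least $2/3$ on each game in the class.

**First-order model.** The class consists of all games with $L=L_A=10$, $D=3$ and $\Lambda=\Lambda_2$, in all dimensions. The set $\Omega$ and the vector $b$ are public. Player $i$ accesses its other data through calls

$$(x,\lambda)\mapsto\big(\nabla_{x_i}f_i(x),\ A_ix_i,\ A_i^T\lambda\big).$$

In each round it may make $M$ adaptive calls with $\|x\|\le M$. The number $M\ge3$ is arbitrary but independent of the dimensions. A *centralized call* returns all players' answers at one such point.

**Network model.** The class consists of the games with the following properties.

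- Actions are scalars, $\Omega_i\subseteq[-1,1]$, and the graph has degree at most 60.
- Each $f_i$ depends only on player $i$ and its neighbors.
- Each constraint has an owner and involves only the owner and its neighbors. No player owns two constraints.
- $L=L_A=10$, all entries of $F$ and $g$ are bounded by 10 in absolute value on $\Omega$, $\Lambda=\Lambda_\infty$, and $D=\sqrt N$.

Thus (4) bounds average errors per player. Each player knows its own cost, action set and constraint completely, and its computation is unrestricted. This is the LOCAL model of [18].

## IV. Optimal Algorithms and Lower Bounds for Monotone Games

We first study a regularized penalized VI and derive the algorithm. We then prove the matching lower bounds.

### A. The Regularized Penalized VI

For $\delta>0$ and $0<\theta\le1$, let $Z_\theta=\Omega\times2\theta\Lambda$ and

$$G_\theta(x,\mu)=\big(F(x)+A^T\mu/\theta+\delta x,\ \ -g(x)/\theta+\delta\mu\big).$$

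This map is $\delta$-strongly monotone, with Lipschitz constant $\ell_\theta=L+L_A/\theta+\delta$. Denote the solution of VI$(Z_\theta,G_\theta)$ by $(x_\theta,\theta\lambda_\theta)$.

**Remark 1.** Eliminating $\mu$ shows that $x_\theta$ solves the VI on $\Omega$ for the map

$$F(x)+\delta x+A^T\mathcal P_{2\Lambda}[\rho g(x)],\qquad\rho=1/(\delta\theta^2).$$

This is the regularized penalized map of [1], with the slope of the quadratic penalty capped. Keeping $\mu$ as a variable replaces the order $\rho$ of the Lipschitz constant by $1/\theta$.

**Lemma 2.** Let $\zeta=(x,\mu)\in Z_\theta$ and $e\in G_\theta(\zeta)+\mathcal N_{Z_\theta}(\zeta)$, with $\|e\|\le\delta\theta D$. Then $x$ is a $(3\delta,2\theta^2)$-solution.

*Proof.* Take $z\in Q$, $\nu\in2\Lambda$ and $\zeta'=(z,\theta\nu)$. We have $(G_\theta(\zeta)-e)^T(\zeta-\zeta')\le0$ and $\mu^Tg(z)\le0$. Therefore

$$
\begin{aligned}
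F(x)^T(x-z)+\nu^Tg(x)
&\le(e-\delta\zeta)^T(\zeta-\zeta')\\
&\le\frac{\|e\|^2}{2\delta}+\frac\delta2\big(\|\zeta'\|^2-\|\zeta\|^2\big)\\
&\le\frac\delta2\Big(\|z\|^2-\|x\|^2+\theta^2(\|\nu\|^2+D^2)\Big).
\end{aligned}
$$

The choice $\nu=0$ gives $\operatorname{gap}(x)\le\delta D^2$.

Now take $z=x^*$. Monotonicity and (3) give $F(x)^T(x-x^*)+\lambda^{*T}g(x)\ge0$. The choice $\nu=\lambda^*$ then yields $\|x\|^2\le\|x^*\|^2+2\theta^2D^2$. The choice $\nu=\lambda^*+\nu'$ with $\nu'\in\Lambda$ yields $\nu'^Tg(x)\le3\delta D^2$. ∎

**Lemma 3.** For $\theta\le1/2$, $\|x_{2\theta}-x_\theta\|\le2\theta D$.

*Proof.* The pair $(x_\theta,\lambda_\theta)$ solves the VI on $\Omega\times2\Lambda$ for the map $(F(x)+A^T\lambda+\delta x,\,-g(x)+\delta\theta^2\lambda)$. Adding the inequalities for $\theta$ and $2\theta$ and using monotonicity gives

$$
\begin{aligned}
\|x_{2\theta}-x_\theta\|^2
&\le\theta^2(4\lambda_{2\theta}-\lambda_\theta)^T(\lambda_\theta-\lambda_{2\theta})\\
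&\le3\theta^2\lambda_{2\theta}^T(\lambda_\theta-\lambda_{2\theta})
\le\tfrac34\theta^2\|\lambda_\theta\|^2\le3\theta^2D^2.\qquad∎
\end{aligned}
$$

### B. Full-Decision and Partial-Decision Information Algorithms

Let $\epsilon,\eta\in(0,1]$. Fix $\delta=\epsilon/3$ and any $x^{-1}\in\Omega$. Let $J$ be the least integer with $2\cdot4^{-J}\le\eta$.

**Algorithm.** For $j=0,\dots,J$, set $\theta=2^{-j}$ and apply $\lceil10\ell_\theta/\delta\rceil$ iterations of (1) to VI$(Z_\theta,G_\theta)$, starting from $(x^{j-1},0)$. Let $x^j$ be the first component of the last iterate. Output $x^J$.

**Theorem 1.** Under Assumptions 1–4, the output is an $(\epsilon,\eta)$-solution, and the number of iterations is

$$O\left(\frac{(L+\epsilon)\log(2/\eta)}{\epsilon}+\frac{L_A}{\epsilon\sqrt\eta}\right).\tag{5}$$

An iteration costs $O(1)$ centralized calls, $O(\Delta)$ rounds in the first-order model, or $O(1)$ rounds in the network model.

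*Proof.* We show by induction that each stage starts within distance $5\theta D$ of its solution. Lemma 1 then shows that the stage ends with $\|e\|\le\delta\theta D$.

For $j=0$, the distance is at most $\sqrt8D$. For $j\ge1$, the preceding stage and (F1) give $\|x^{j-1}-x_{2\theta}\|\le2\theta D$. Lemma 3 gives $\|x^{j-1}-x_\theta\|\le4\theta D$. Since $\|\theta\lambda_\theta\|\le2\theta D$, the induction closes. Lemma 2 proves (4), and summing the stage lengths proves (5).

In the first-order model, each player stores its own blocks of the action variables and a copy of the $\mu$-components. To evaluate $G_\theta$, the players forward the pairs $(x_i,A_ix_i)$ for $\Delta$ rounds. All other operations are local, and no multiplier is transmitted.

In the network model, the projection is componentwise. The owner of a constraint stores the corresponding entry of $\mu$. After one initial exchange of constraint coefficients, each evaluation of $G_\theta$ takes one round, with two real numbers per message. ∎

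**Remark 2.** Running the algorithm successively with $\epsilon=\eta=1,\frac12,\frac14,\dots$ makes all three errors $O(k^{-2/3})$ after $k$ iterations, for fixed $L,L_A,D$. The outputs converge to $x^*$. Without selection ($\eta=1$), bound (5) has order $1/\epsilon$. Without shared constraints ($L_A=0$), it has order $\epsilon^{-1}\log(2/\eta)$.

### C. Lower Bound for First-Order Algorithms

**Theorem 2.** Let $0<\epsilon\le\eta\le10^{-5}$, and fix any connected graph with $N\ge4$ nodes. Every algorithm that solves the first-order class needs more than

$$\frac{\Delta}{5000\,\epsilon\sqrt\eta}$$

rounds. Every centralized algorithm needs more than $1/(5000\epsilon\sqrt\eta)$ calls. Both statements remain true if $\operatorname{gap}(x)$ is replaced by the smaller dual gap $\max_{z\in Q}F(z)^T(x-z)$.

In the hard game, a chain of $K$ constraints determines a vector of norm about $\sqrt\eta$. This vector lowers another player's equilibrium action by about $\eta$. Keeping the game monotone costs a curvature of order $\epsilon$. The multiplier then has order $K\epsilon\sqrt\eta$, which allows a chain of length about $1/(\epsilon\sqrt\eta)$.

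*Proof.* **Step 1: the game.** Set

$$r=\sqrt{20\eta}\le\tfrac1{50},\qquad m=\epsilon/\eta,\qquad
\sigma=25mr^2=500\epsilon,\qquad\omega=r^2/3.$$

Let $K$ be the largest even integer not exceeding $1/(\sigma r)$. Then $K/2-1\ge1/(5000\epsilon\sqrt\eta)$. Choose a smooth odd function $\chi$ with $0\le\chi'\le1$, with $\chi=0$ on $[-\omega,\omega]$, and with $\chi(s)=s-2\omega$ for $s\ge3\omega$.

Let $d$ be large. Draw independent uniformly random orthogonal $d\times d$ matrices $W_1,\dots,W_{K-1}$ and an independent uniformly random unit vector $a\in\mathbb R^d$. Fix a unit vector $v_1$ and put $v_{j+1}=W_jv_j$. For $y=(y_1,\dots,y_K)\in\mathbb R^{Kd}$, define

$$
\begin{aligned}
Cy&=(y_1,\ y_2-W_1y_1,\ \dots,\ y_K-W_{K-1}y_{K-1}),\\
h&=\tfrac r{\sqrt K}(v_1,0,\dots,0),\qquad
\hat y=\tfrac r{\sqrt K}(v_1,\dots,v_K),\\
v&=\sqrt{2/K}\,(0,\dots,0,v_{K/2+1},\dots,v_K),\qquad
c(y)=10r\chi(v^Ty).
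\end{aligned}
$$

Then $C\hat y=h$, $\|\hat y\|=r$ and $v^T\hat y=r/\sqrt2$. Hence $\hat c:=c(\hat y)\in[6r^2,8r^2]$. Since $\|I-C\|\le1$ and $(I-C)^K=0$, we have $\|C\|\le2$ and $\|C^{-1}\|\le K$.

Players 1 and 2 are at distance $\Delta$. They control the odd and the even blocks of $y$, respectively, each within a unit ball. Player 3 controls $(t,q)\in[-1,1]\times[0,1]$. Player 4 controls $u$ in the unit ball of $\mathbb R^d$. Any other player has action set $\{0\}$ and zero cost. With $\phi=\chi(a^Tu+c(y))$, the costs are

$$
f_1=f_2=\frac\sigma2\|y\|^2,\qquad
f_3=\frac m2\big(t-\tfrac12+c(y)-2\phi\big)^2+2q,\qquad
f_4=m\int_0^{a^Tu+c(y)}\chi(s)\,ds.
$$

The shared constraints are $\pm(Cy-h)\le q\mathbf 1/\sqrt{Kd}$. They hold strictly at $y=\hat y$, $q=1$, and $\|A\|\le4$. The components of $F$ are

$$F_y=\sigma y,\qquad F_t=m\big(t-\tfrac12+c(y)-2\phi\big),\qquad F_q=2,\qquad F_u=m\phi a.$$

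Let dots denote derivatives in a given direction. Put $\dot s=a^T\dot u$ and evaluate $\chi'$ at $a^Tu+c(y)$. Then

$$
\dot x^T\dot F=\sigma\|\dot y\|^2
+m\chi'\big[(\dot t-\dot s)^2-\dot c(\dot t-\dot s)\big]
+m(1-\chi')\big[\dot t^2+\dot c\dot t\big].
$$

Each bracket is at least $-\dot c^2/4\ge-25r^2\|\dot y\|^2$, so $F$ is monotone. The bounds $m,\sigma\le1$ and $|\dot c|\le\|\dot y\|$ show that $F$ is 10-Lipschitz.

**Step 2: the equilibria.** Let $\hat x$ have components $y=\hat y$, $t=\frac12-\hat c$, $q=0$ and $u=-\hat ca$. Put $p=-\sigma C^{-T}\hat y$ and $\lambda=([p]_+,[-p]_+)$. Then $\|\lambda\|\le\sigma Kr\le1$ and $g(\hat x)=0$. The vector $F(\hat x)+A^T\lambda$ vanishes except in the coordinate $q$, where it equals $2-\|p\|_1/\sqrt{Kd}\ge1$. Thus $\hat x$ is a variational equilibrium.

Any variational equilibrium $x$ satisfies

$$0\ge F(x)^T(x-\hat x)\ge F(\hat x)^T(x-\hat x)
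\ge(F(\hat x)+A^T\lambda)^T(x-\hat x)\ge q.\tag{6}$$

So $q=0$ and $y=\hat y$. Since $t$ and $u$ do not enter the constraints, $\lambda$ is also a multiplier of $x$. In particular, the game belongs to the class. Moreover,

$$\|x^*\|^2\le\|\hat x\|^2=\tfrac14+r^2-\hat c+2\hat c^2\le\tfrac14-4r^2.$$

**Step 3: every $(\epsilon,\eta)$-solution has $|a^Tu|>\omega$.** Since $9\eta\le r^2$, a solution has $\|x\|^2\le\frac14-3r^2$. Hence $\|y\|\le\frac12$ and $t\le t^2+\frac14\le\frac12-3r^2$.

Let $z\in Q$ have components

$$(y,t,q,u)=\big(\hat y,\ 1-\hat c,\ 0,\ (\tfrac12+2\omega-\hat c)a\big).$$

At $z$ we have $\phi=\frac12$, $F_t=-m/2$ and $F_u=ma/2$. If the solution $x$ had $|a^Tu|\le\omega$, then

$$
\begin{aligned}
F(z)^T(x-z)
&=\frac m2\big(\tfrac12-t+a^Tu-2\omega\big)+\sigma\hat y^T(y-\hat y)+2q\\
&\ge mr^2-\sigma r\ge mr^2/2=10\epsilon.
\end{aligned}
$$

Both gaps would then exceed $\epsilon D^2=9\epsilon$.

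**Step 4: the direction $a$ stays hidden.** Suppose that the algorithm uses at most $\Delta(K/2-1)$ rounds, and fix its random seed. In the *reference run*, answer its calls with the true matrix $A$, but with $F$ replaced by

$$(F^0_y,F^0_t,F^0_q,F^0_u)=\big(\sigma y,\ m(t-\tfrac12),\ 2,\ 0\big).$$

The maps $F$ and $F^0$ agree wherever

$$|v^Ty|\le\omega\quad\text{and}\quad|a^Tu|\le\omega.\tag{7}$$

We show that (7) holds at all query points and at the output of the reference run, with probability tending to one as $d\to\infty$. There are at most $H=NM\Delta K+1$ such points. The run is independent of $a$, so $\mathbb E\max|a^Tu|\le HM/\sqrt d$, where the maximum is over these points.

Say that player 1 owns $W_j$ for odd $j$ and player 2 owns it for even $j$. A call requires one product with each matrix of the caller and one with its transpose. The answers to the other players contain no unknown data.

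Group the rounds into phases of length $\Delta$, and let phases $K/2,\dots,K-1$ be empty. Within a phase, the calls of player 1 do not depend on that phase's answers to player 2, and conversely. For $j=1,\dots,K-1$, we may therefore reveal products in this order:

1. the phase-$j$ products of whichever of the two players does not own $W_j$;
2. the additional product $v_{j+1}=W_jv_j$;
3. the phase-$j$ products of the owner of $W_j$.

Let $E_j$ be the subspace on which $W_j$ is known just before $v_{j+1}$ is revealed. Then $E_1=\{0\}$ and $\dim E_j\le H$. By (F2), conditionally on the past,

$$v_{j+1}=W_j\mathcal P_{E_j}v_j+\|\mathcal P_{E_j^\perp}v_j\|\,\xi,$$

where $\xi$ is uniform on the unit sphere of a subspace of dimension at least $d-H$. Put $\gamma=\sqrt{H/(d-H)}$. Every subspace $Y$ that is determined by this past and has dimension at most $H$ satisfies

$$\mathbb E\|\mathcal P_Yv_{j+1}\|\le\mathbb E\|\mathcal P_{E_j}v_j\|+\gamma.\tag{8}$$

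Between the revelations of $v_{j+1}$ and $v_{j+2}$, only the owner of $W_j$ acts. Thus $E_{j+1}$ is determined before $v_{j+1}$ is revealed. Taking $Y=E_{j+1}$ in (8) gives $\mathbb E\|\mathcal P_{E_j}v_j\|\le(j-1)\gamma$ by induction.

For $j\ge K/2$, the run has ended before $v_{j+1}$ is revealed. We may then take $Y$ to be the span of the $(j+1)$-th blocks of all its points. Summing (8) over these $j$ gives

$$\mathbb E\max|v^Ty|\le MK^2\gamma.$$

For large $d$, Markov's inequality shows that (7) holds throughout the reference run with probability at least $3/4$. On that event, the true run coincides with the reference run, by induction over the calls. Its output then fails by Step 3. Averaging over the seed yields a fixed game on which the success probability is at most $1/4$.

For a centralized algorithm, use the same argument with one call per phase. ∎

**Remark 3.** On the event (7), the output satisfies $\|x-x^*\|\ge r/\sqrt2-\omega\ge r/2$. Fixing $\eta$ and letting $\epsilon\to0$ shows that no dimension-independent rate exists for the distance to $x^*$. A related obstruction for bilevel optimization appears in [13].

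### D. Network Games and Unrestricted Algorithms

Theorem 2 uses high-dimensional actions, oracle access, and a small Slater margin in each constraint. The next lower bound needs none of these.

**Theorem 3.** There is $\eta_0>0$ with the following property. For $0<\epsilon\le\eta\le\eta_0$ and $\bar N\ge\epsilon^{-3}$, the least number of rounds in which an algorithm solves all network games with at most $\bar N$ players is

$$\Theta\left(\frac1\epsilon\min\Big\{\frac1{\sqrt\eta},\ \log\bar N\Big\}\right).$$

The lower bound holds even for games in which $g(x)\le-\mathbf 1$ at some $x\in\Omega$.

*Proof of the upper bound.* In view of Theorem 1, it suffices to give an algorithm with $O(\epsilon^{-1}\log N)$ rounds.

Put $\beta=10^{-6}\epsilon$. Grow a ball around any node until the next layer would increase its size by a factor of at most $1+\beta$. Remove the ball as a cluster, and repeat in the remaining graph. Every cluster has radius $O(\beta^{-1}\log N)$. At most $60\beta N$ edges join different clusters, so at most $120\beta N$ players have a neighbor in another cluster. Call these *boundary players*. The partition depends only on the graph.

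Each center collects the data of its cluster. It considers actions in the local sets and multipliers in $[0,1]$. At every non-boundary player, it imposes that player's stationarity condition in (3), together with feasibility and complementarity of the constraint the player owns. These conditions involve only the cluster. They define a compact set that contains the restriction of $(x^*,\lambda^*)$. The center chooses an element whose actions have least norm and distributes it.

The resulting pair $(x,\lambda)$ has $\|x\|\le\|x^*\|$. For $z\in Q$,

$$F(x)^T(x-z)\le(F(x)+A^T\lambda)^T(x-z)-\lambda^Tg(x).$$

A non-boundary player contributes at most zero to the right side and nothing to the violation. A boundary player contributes at most $2(10+610)+10=1250$ to either. Both errors are therefore at most $\epsilon N$. ∎

*Proof of the lower bound.* **Step 1: the graph.** Set

$$
k=\Big\lfloor\tfrac1{200}\min\{\eta^{-1/2},\log\bar N\}\Big\rfloor,\quad
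\tau=\frac1{100k^2},\quad
\kappa=360\epsilon,\quad
m=\frac\kappa\tau,\quad
R=\Big\lfloor\frac{h_0}{6\kappa}\Big\rfloor.
$$

For small $\eta_0$, we have $k,R\ge1$. Also $\eta\le\tau/400$, so $m\le1$. We prove that fewer than $kR$ rounds do not suffice.

Take a graph from (F3) with $n_0=6\cdot4^k(16/\tau)^2$ vertices. Replace each edge by a path of $R$ edges, and call the result $X$. Then $n_0R\le|X|\le2n_0R$, and $X$ has two further properties.

**(X1)** A ball of radius $2kR$ has at most $6R\,4^k\le(\tau/16)^2|X|$ vertices. Indeed, it lies within distance $(2k+1)R$ of an original vertex.

**(X2)** Every zero-sum vector on $X$ with entries in $[-\kappa,\kappa]$ is the divergence of a flow with entries in $[-1,1]$. To see this, first move the demands inside each subdivided edge to one endpoint. This uses flow at most $R\kappa\le1/2$. Each original vertex then has demand at most $3R\kappa\le h_0/2$ in absolute value. By (F3) and the max-flow min-cut theorem, these demands can be routed with flow at most $1/2$ on every edge.

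The *site graph* is the Cartesian product of $X$ with a path on $K=8kR$ vertices. It has degree at most 5 and $S=K|X|$ sites, arranged in $K$ copies of $X$ called *layers*. The sites in the first layer are *sources*.

Place nine players at each site, and join two players when their sites are equal or adjacent. The degree is at most 53, and

$$N=9S=O(k^54^k\epsilon^{-2}).$$

Since $\epsilon^{-2}\le\bar N^{2/3}$ and $k\le(\log\bar N)/200$, we have $N\le\bar N$ for small $\eta_0$.

**Step 2: the game.** Orient the edges of the site graph. Let $B_0$ have a column $\mathbf e_u-\mathbf e_v$ for each edge $u\to v$ and a column $\mathbf e_u$ for each source $u$, where $\mathbf e_u$ is a coordinate vector. In both cases, call $u$ the *host* of the column.

Draw independent uniform signs $s_v$ at all sites. Put $B=\operatorname{diag}(s)B_0\Sigma$, where the diagonal matrix $\Sigma$ lists the signs of the hosts. The columns of $B$ are $\mathbf e_u-s_us_v\mathbf e_v$ and $\mathbf e_u$. The vector $c=B^Ts$ is zero on edge columns and equals $s_u$ on the column of a source $u$.

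Site $v$ has players with actions $y_v,t_v\in[-1,1]$ and $q_v\in[0,1]$. It also has a player $w_j\in[-1,1]$ for each of the at most six columns $j$ that it hosts. The remaining players have action set $\{0\}$ and zero cost. Let

$$\psi(y)=\frac{\tau y^2}{y^2+\tau^2}.$$

Then $0\le\psi(y)\le\min\{\tau,|y|/2\}$, $|\psi'|\le1$ and $\psi(\pm\tau)=\tau/2$. The costs of $y_v,t_v,q_v,w_j$ are, respectively,

$$\frac m2y_v^2,\qquad\frac m2\big(t_v-\tfrac12+\psi(y_v)\big)^2,\qquad2q_v,\qquad-c_jw_j.$$

The shared constraints are

$$\pm(Bw-\kappa y)\le q.$$

The two constraints at site $v$ are owned by $y_v$ and $q_v$.

The map $F$ is 2-Lipschitz. Its $(y,t)$-part is $(m/2)$-strongly monotone, and its other components are constant. Since $\|B\|^2\le12$, we have $\|A\|^2\le28$. All entries of $F$ and $g$ are bounded by 8 in absolute value on $\Omega$. Taking $q=\mathbf 1$ and all other actions zero gives $g=-\mathbf 1$.

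Routing from the sources along the copies of the path gives $\hat w$ with $B\hat w=\kappa\tau s$. It has at most $S$ nonzero entries, each bounded by $\kappa\tau K\le2k\tau\le1$. Define $\hat x$ by

$$w=\hat w,\qquad y=\tau s,\qquad t=\tfrac{1-\tau}2\mathbf 1,\qquad q=0,$$

and put $\lambda=([s]_+,[-s]_+)\in\Lambda_\infty$. Then $g(\hat x)=0$. The vector $F(\hat x)+A^T\lambda$ equals 1 in the $q$-coordinates and 0 elsewhere. Thus $\hat x$ is a variational equilibrium.

Arguing as in (6), now with strong monotonicity in $(y,t)$, shows that all variational equilibria have the same $y,t,q$. Hence $\lambda$ is a multiplier of $x^*$, and the game belongs to the class. Moreover,

$$\|x^*\|^2\le\|\hat x\|^2\le S\big(\tfrac14-\tfrac\tau2+6k^2\tau^2\big)
\le S\big(\tfrac14-\tfrac7{16}\tau\big).\tag{9}$$

**Step 3: a solution must correlate with the signs.** Let $x=(w,y,t,q)$ be an $(\epsilon,\eta)$-solution. Put

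$$\xi_v=s_vy_v,\qquad\alpha_v=\big[\tfrac12-\psi(y_v)-t_v\big]_+.$$

For a vector on the sites, a bar denotes the vector obtained by replacing each entry with the mean of its layer.

Let $\varsigma=\operatorname{sign}(\xi-\bar\xi)$ and $\xi'=-(\varsigma-\bar\varsigma)/2$. The vector $\xi'$ has entries in $[-1,1]$ and sums to zero on every layer. Put $y'_v=s_v\xi'_v$. By (X2), there is $w'$ with $\|w'\|_\infty\le1$ and $Bw'=\kappa y'$. Let $t'_v=1$ if $\alpha_v>0$, and $t'_v=t_v$ otherwise. Then $z=(w',y',t',0)\in Q$. Using $c=B^Ts$ and $\kappa=m\tau$, we get

$$
F(x)^T(x-z)=\big[2\cdot\mathbf 1^Tq-s^T(Bw-\kappa y)\big]
+m(\xi-\tau\mathbf 1)^T(\xi-\xi')+F_t(x)^T(t-t').
$$

The first term is at least $-\operatorname{vio}(x)$. For the second, $(\xi_v-\tau)\xi_v\ge-\tau^2/4$ and

$$-(\xi-\tau\mathbf 1)^T\xi'=\tfrac12\|\xi-\bar\xi\|_1.$$

The third term is at least $m\|\alpha\|_1/2$, because $\alpha_v>0$ implies $t_v<1/2$. Since $\operatorname{gap}(x)+\operatorname{vio}(x)\le18\epsilon S$,

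$$\|\xi-\bar\xi\|_1+\|\alpha\|_1
\le\Big(\frac{36\epsilon}\kappa+\frac\tau2\Big)\tau S\le\frac{\tau S}8.\tag{10}$$

By (9) and $9\eta\le\tau/16$, we have $\|x\|^2\le S(\frac14-\frac38\tau)$. On the other hand, $t_v^2\ge t_v-\frac14\ge\frac14-\psi(y_v)-\alpha_v$. Therefore

$$\sum_v\psi(y_v)+\|\alpha\|_1\ge\tfrac38\tau S.\tag{11}$$

The first $kR$ layers contain $S/8$ sites and contribute at most $\tau S/8$ to $\sum_v\psi(y_v)$. Call the other sites *far*. At a far site, use $\psi(y_v)\le(|\xi_v-\bar\xi_v|+|\bar\xi_v|)/2$. Then (10) and (11) give

$$\sum_{v\text{ far}}|\bar\xi_v|\ge\frac{\tau S}4.\tag{12}$$

**Step 4: a fast algorithm cannot achieve this correlation.** Suppose that the algorithm uses $T<kR$ rounds, and fix its random seed. The output at site $v$ depends only on the data at sites within distance $T$. If $v$ is far, none of these sites is a source. Their data depend on the signs only through products $s_us_{u'}$, with both $u$ and $u'$ within distance $kR$ of $v$.

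Flip all signs within distance $kR$ of $v$. This preserves the distribution of $s$ and the output $y_v$, so it changes the sign of $\xi_v$. It leaves $\xi_{v'}$ unchanged whenever $v'$ is at distance greater than $2kR$ from $v$. Thus $\mathbb E[\xi_v\xi_{v'}]=0$ for such pairs.

Since $|\xi_v|\le1$, property (X1) gives $\mathbb E\bar\xi_v^2\le(\tau/16)^2$ at every far site. The left side of (12) therefore has expectation at most $\tau S/16$. By Markov's inequality, (12) holds with probability at most $1/4$. Averaging over the seed yields a fixed choice of signs for which the algorithm succeeds with probability at most $1/4$. ∎

**Remark 4.** Once $\log\bar N\ge\eta^{-1/2}$, the algorithm of Theorem 1, which sends two numbers per message, is optimal among all distributed algorithms. Unlike Theorem 2, Theorem 3 is proved only for the gap in (4). We make no claim there for the dual gap.

## V. An Example with Linear Costs

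If the multipliers are bounded only in mean square, the same order $1/(\epsilon\sqrt\eta)$ is necessary on a path of polynomial size. The costs below are linear, so the gap, the dual gap and the maximal total gain from deviating coincide.

**Proposition 1.** Replace $\Lambda_\infty$ by $\Lambda_2$ in the network model, and let $0<\epsilon\le\eta\le10^{-2}$. On a path with $O(\epsilon^{-1}\eta^{-3/2})$ players, every algorithm that solves all games with linear costs needs at least $c_0/(\epsilon\sqrt\eta)$ rounds, where $c_0>0$ is absolute.

*Proof.* Let $\kappa=32\epsilon$ and $J=\lfloor1/(16\eta)\rfloor$. Let $K$ be the largest multiple of 4 with $\kappa K\le\sqrt J$. Divide a path of $N=JK$ players into $J$ blocks of length $K$. Actions lie in $[-1,1]$. Each player $i$ that is not first in its block owns the constraint $x_i\le x_{i-1}$.

In game 0, every cost is $-\kappa x_i$. Then $x^*=\mathbf 1$ has multiplier zero, and a solution satisfies $\sum_i(1-x_i)\le N/32$.

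In game $j\ge1$, the costs outside block $j$ are replaced by zero, and the first player of block $j$ owns the constraint $x_i\le0$. Then $x^*=0$. It has a multiplier with nonzero entries $\kappa K,\dots,2\kappa,\kappa$, whose squared norm is at most $\kappa^2K^3\le N$. Strictly decreasing negative actions verify Slater's condition in all these games.

A solution of game $j$ has $\|x\|^2\le K/16$. By the Cauchy–Schwarz inequality, the sum of $1-x_i$ over the middle half of block $j$ is then at least $K/4$. Call this event $\mathcal E_j$.

With fewer than $K/4$ rounds, these middle players cannot distinguish game $j$ from game 0. Each $\mathcal E_j$ thus has probability at least $2/3$ in game 0. But success in game 0 permits at most $J/8$ of the events. Their average probability is therefore at most $1/8+1/3<2/3$, a contradiction. ∎

## VI. Conclusions

Under shared affine constraints, reaching the least-norm variational equilibrium of a monotone game to accuracy $\epsilon$, in the sense of (4) with $\eta=\epsilon$, has first-order complexity $\Theta(\epsilon^{-3/2})$. A suitably accelerated regularized penalty method attains this bound. On large bounded-degree networks, it is optimal even against algorithms with unlimited computation and message size. The lower bounds use many shared constraints. The exact dependence on their number, and the range $\eta<\epsilon$, are not settled here.
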